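# Greedy meets local search: a short analysis for the unweighted $k$-set cover problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unweighted $k$-set cover problem asks for a smallest sub-collection of given sets, each with at most $k$ elements, that covers a given ground set. Levin proved that a combination of greedy selection and local search approximates this problem within $H_k-\frac{196}{390}$ for all $k\ge 4$, where $H_k=\sum_{i=1}^k\frac1i$. We give a short, self-contained proof of this theorem. The proof uses one exchange lemma and a few counting inequalities in place of the original pricing scheme and its case analysis. For the same algorithm and all $k\ge4$, it gives the slightly better ratio $H_k-\frac{19}{36}$.

## 1 Introduction

An instance of the UNWEIGHTED $k$-SET COVER PROBLEM consists of a set $E$ of $n$ elements and a collection $\mathcal F$ of subsets of $E$, each of size at most $k$, whose union is $E$. We seek a smallest sub-collection of $\mathcal F$ whose union is still $E$.

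The greedy algorithm has approximation ratio $H_k$ [2, 8, 10]. Goldschmidt, Hochbaum and Yu [5] obtained $H_k-\frac16$, Halldórsson [6] obtained $H_k-\frac13$, and Duh and Fürer [3] obtained $H_k-\frac12$ by a method called semi-local optimization. Levin [9] inserted into their algorithm a local search over sets of size four, motivated by the set packing heuristic of Hurkens and Schrijver [7]. He proved that the resulting *Algorithm A* has ratio at most $H_k-\frac{196}{390}$ for $k\ge4$. His proof takes the guarantee of [3] as given, pads the instance, assigns prices to the elements, and bounds the price of an optimal set by a long case analysis.

Other algorithms achieve better ratios. Athanassopoulos, Caragiannis and Kaklamanis [1] used factor-revealing linear programs to improve the bound for $k\ge6$, approaching $H_k-0.5902$ for large $k$. Fürer and Yu [4] improved it for all $k\ge4$, approaching $H_k-0.6402$. They combine such a linear program with several rounds of token redistribution on auxiliary trees.

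Our aim is a simple proof of Levin's theorem. We show that Algorithm A, unchanged, has ratio at most $H_k-\frac{19}{36}$ for all $k\ge4$. Here $\frac{19}{36}\approx0.5278$, whereas $\frac{196}{390}\approx0.5026$. The idea is to compare the algorithm with a new reference solution after each phase. This solution is no larger than the optimum and has as few singletons as possible. The algorithm's rule against creating singletons then never forbids a reference set, so we need not study which optimal sets are forbidden and why. We also prove what we need about semi-local optimization. The only outside result used is that a maximum matching can be found in polynomial time.

As usual, we assume that $\mathcal F$ contains all nonempty subsets of its members, since a chosen subset can be replaced by an input set containing it. A *$j$-set* is a member of $\mathcal F$ of size $j$. It is *large* if $j\ge3$ and *small* otherwise. A *partition* of $X\subseteq E$ always means a partition into members of $\mathcal F$. If $P$ is a partition of $X$ and $Y\subseteq X$, then $P|_Y$ is the partition of $Y$ into the nonempty sets $S\cap Y$ with $S\in P$. We denote the optimal cost by $m$, so every $X\subseteq E$ has a partition with at most $m$ sets.

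Let $n_j(P)$ be the number of $j$-sets in $P$, and let $\sigma(X)$ be the minimum of $n_1(P)$ over all partitions $P$ of $X$. A partition that attains this minimum is *lean*.

**Paper overview:** Section 2 recalls the counting identity behind the greedy bound. Section 3 proves the exchange lemma and applies it to semi-local optimization. Section 4 states Algorithm A, Section 5 bounds its ratio, and Section 6 contains closing remarks.

## 2 The greedy algorithm

Let $SOL$ be a partition of $E$. For $j\ge1$, let $X_j$ be the union of the sets of $SOL$ of size at most $j$, and let $x_j=|X_j|$. Each element of an $i$-set contributes $\frac1i=\sum_{j\ge i}\frac1{j(j+1)}$ to $|SOL|$. Hence

$$|SOL|=\sum_{j=1}^{\infty}\frac{x_j}{j(j+1)}. \tag{1}$$

The greedy algorithm picks, for $j=k,\dots,1$, a maximal collection of disjoint $j$-sets of uncovered elements. For its output, $X_j$ contains no $(j+1)$-set, and so $x_j\le\min\{j,k\}\,m$. The ratio $H_k$ follows from

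$$\sum_{j=1}^{\infty}\frac{\min\{j,k\}}{j(j+1)}=\sum_{j=1}^{k-1}\frac1{j+1}+1=H_k. \tag{2}$$

This way of counting goes back to Lovász [10], and it also underlies the linear programs of [1, 4]. We will apply (1) to Algorithm A, with better bounds on its first five terms.

## 3 The semi-local optimization algorithm

Our main tool removes a 1-set from a partition while disturbing at most one large set. It is an extremal form of the alternating path arguments of [3, 6], and a similar extremal choice appears in [4].

**Lemma 1.** *Let $P$ be a partition of $X$ that is not lean. There is a partition $P'$ of $X$ with $|P'|\le|P|$ and $n_1(P')<n_1(P)$ that contains all but at most one of the large sets of $P$. If all sets of $P$ have size at most 3, then so do those of $P'$, and $P'$ has at most one new 3-set.*

*Proof.* Fix a lean partition $Q$ of $X$. The claim depends on $P$ only through its large sets and $n_1(P)$, which together determine $|P|$. Among the partitions of $X$ with these data, we may therefore take $P$ to maximize the number of 2-sets that lie inside a set of $Q$.

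Since $n_1(P)>n_1(Q)$, some $\{u\}\in P$ is not in $Q$. Let $S\in Q$ contain $u$, pick $v\in S\setminus\{u\}$, and let $B\in P$ contain $v$.

- If $B$ is large, replace $\{u\}$ and $B$ by $\{u,v\}$ and $B\setminus\{v\}$.
- If $B$ is small and $B\subseteq S$, replace $\{u\}$ and $B$ by $B\cup\{u\}$.

Both replacements give the required $P'$. The remaining possibility is $B=\{v,w\}$ with $w\notin S$. But then replacing $\{u\}$ and $B$ by $\{u,v\}$ and $\{w\}$ contradicts the choice of $P$. $\square$

Applying Lemma 1 repeatedly, at most $n_1(P)-\sigma(X)$ times, gives the following. The fact that one partition minimizes both the cost and the number of 1-sets is due to Fürer and Yu [4]. We also need to know how many large sets are lost on the way.

**Corollary 1.** *For every partition $P$ of $X$ there is a lean partition of $X$, with at most $|P|$ sets, that contains all but at most $n_1(P)-\sigma(X)$ of the large sets of $P$. In particular, every $X\subseteq E$ has a lean partition with at most $m$ sets.*

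The *semi-local optimization* algorithm of [3] maintains a partition $R$ of a given set $X$ into sets of size at most 3. A step removes at most one 3-set, inserts at most two 3-sets, and changes the small sets arbitrarily. Steps are taken as long as one of them decreases $(|R|,n_1(R))$ lexicographically. Once the 3-sets are fixed, a maximum matching on the other elements minimizes both coordinates. Thus an improving step can be found in polynomial time, and there are at most $(n+1)^2$ steps.

The next lemma is the form of the Duh–Fürer guarantee that we use.

**Lemma 2.** *Let $R$ be the result of semi-local optimization on $X$.*

*(a) $R$ is lean.*

*(b) If $P$ is any partition of $X$ into sets of size at most 3, then $R$ has at most $|P|$ small sets.*

*Proof.* If $R$ were not lean, Lemma 1 would give an improving step. This proves (a).

Suppose that (b) fails. Then some collection $M$ of small sets of $R$ meets fewer than $|M|$ sets of $P$. Take an inclusion-minimal such $M$, and let $Y$ be its union. After deleting any one member, $M$ still meets at least $|M|-1$ sets of $P$. Therefore $M$ meets exactly $|M|-1$ sets of $P$, and each of them meets at least two members of $M$.

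So $P|_Y$ consists of $|M|-1$ sets, each of size 2 or 3. As $|Y|\le2|M|$, at most two of them are 3-sets. Replacing $M$ by $P|_Y$ is then an improving step, a contradiction. $\square$

## 4 The algorithm

Algorithm A accepts 5-sets and 4-sets only if they do not increase the number of 1-sets that semi-local optimization produces on the uncovered elements. By Lemma 2(a), that number is $\sigma(X)$ when $X$ is the uncovered set. Accordingly, call a collection $\mathcal C$ of disjoint large sets inside $X$ *admissible for $X$* if

$$\sigma\Big(X\setminus\bigcup\mathcal C\Big)\le\sigma(X).$$

Equality then holds, because adding $\mathcal C$ to a partition of $X\setminus\bigcup\mathcal C$ creates no 1-set. Note that *any collection of large sets taken from one lean partition of $X$ is admissible for $X$*, as the rest of that partition shows.

**Algorithm A** (Levin [9]). Each phase works on the elements that are uncovered when it starts, and admissibility refers to that set of elements.

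1. **Greedy Phase.** For $j=k,k-1,\dots,6$, pick a maximal collection of disjoint $j$-sets of uncovered elements.
2. **Restricted Phase.** Pick a maximal admissible collection of 5-sets.
3. **Local-Search Phase.** Pick an admissible collection of 4-sets that cannot be turned into a larger admissible one by adding a 4-set, or by replacing one 4-set with two.
4. **Semi-Local Optimization Phase.** Cover the remaining elements by semi-local optimization.

The algorithm returns a partition of $E$, and it runs in polynomial time even if $k$ is part of the input. Indeed, Phase 1 can work directly with the input sets. Afterwards each input set has at most five uncovered elements, so the relevant subsets can be listed. Admissibility is tested by semi-local optimization, and each step of Phases 2 and 3 enlarges a collection of disjoint sets.

## 5 The analysis of Algorithm A

Let $k\ge4$, let $SOL$ be the output of Algorithm A, and define $X_j$ and $x_j$ as in Section 2. Then $X_5$, $X_4$ and $X_3$ are the uncovered sets at the start of Phases 2, 3 and 4, respectively. (If $k=4$, the first two phases pick nothing.) Let $s=x_1$ be the number of 1-sets in $SOL$. By Lemma 2(a) and admissibility,

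$$\sigma(X_3)=\sigma(X_4)=\sigma(X_5)=s .$$

**Lemma 3.** *For $j\ge3$, every set in a lean partition of $X_j$ has size at most $\min\{j,k\}$.*

*Proof.* For $j\ge5$, the set $X_j$ contains no $(j+1)$-set, either by the maximality in Phase 1 or because $j\ge k$.

A lean partition of $X_4$, together with the sets of Phase 2, is a lean partition of $X_5$. So its sets have size at most 5. It has no 5-set, because such a set could be added in Phase 2.

Likewise, a lean partition of $X_3$, together with the sets of Phase 3, is a lean partition of $X_4$. So its sets have size at most 4. It has no 4-set, because such a set could be added in Phase 3. $\square$

By Corollary 1, each $X_j$ has a lean partition with at most $m$ sets. For $j=4,5$, exactly $s$ of these sets are 1-sets. Lemma 3 therefore gives

$$x_4\le4m-3s,\qquad x_5\le\min\{5,k\}\,m-3s,\qquad x_j\le\min\{j,k\}\,m\quad(j\ge6). \tag{3}$$

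For $j=3$ it gives a partition of $X_3$ into at most $m$ sets of size at most 3. Since $SOL$ has $(x_2+s)/2$ small sets, Lemma 2(b) yields

$$x_2\le2m-s. \tag{4}$$

So far we have not used the replacement of one 4-set with two. It improves the bound $3x_3+x_4\le 13m$, which follows from Lemma 3, as follows.

**Lemma 4.** $3x_3+x_4\le12m-8s$.

*Proof.* Let $\mathcal A$ be the collection picked in Phase 3, and let $a=|\mathcal A|$. Let $O$ be a lean partition of $X_4$ with at most $m$ sets, and let $b=n_3(O)$. The sets of $O$ have size at most 4 by Lemma 3. Thus

$$4a=x_4-x_3\qquad\text{and}\qquad b\le4m-3s-x_4. \tag{5}$$

Write $n_i=n_i(O|_{X_3})$. By Corollary 1, there is a lean partition $P$ of $X_3$ that omits at most $n_1-s$ of the large sets of $O|_{X_3}$. By Lemma 3 it omits all the 4-sets, so

$$n_4\le n_1-s. \tag{6}$$

We claim that $P$ contains at most $a+b$ of the 3-sets of $O|_{X_3}$. Suppose not. Then more than $a$ sets of $P$ have the form $S\setminus\{e\}$, where $S$ is a 4-set of $O$ and $e\in X_4\setminus X_3=\bigcup\mathcal A$. The elements $e$ are distinct, since $O$ is a partition. Hence for two of these sets, $S\setminus\{e\}$ and $S'\setminus\{e'\}$, the elements $e$ and $e'$ lie in the same $A\in\mathcal A$. In the lean partition $P\cup\mathcal A$ of $X_4$, replace

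$$S\setminus\{e\},\quad S'\setminus\{e'\},\quad A\qquad\text{by}\qquad S,\quad S',\quad A\setminus\{e,e'\}.$$

The last set is a 2-set, so the new partition is also lean. Thus $(\mathcal A\setminus\{A\})\cup\{S,S'\}$ is admissible for $X_4$, contrary to the stopping rule of Phase 3. This proves the claim.

Counting the omitted large sets again, we get

$$n_4+(n_3-a-b)\le n_1-s. \tag{7}$$

Now $x_3=\sum_{i=1}^4 i\,n_i$ and $m\ge\sum_{i=1}^4 n_i$. Using twice (6) plus (7) for the second inequality, we obtain

$$2x_3-5m\;\le\;3n_4+n_3-n_2-3n_1\;\le\;a+b-3s .$$

Multiplying by 4 and substituting (5) gives $9x_3+3x_4\le36m-24s$. $\square$

**Theorem 1.** *For every $k\ge4$, Algorithm A is an $\left(H_k-\frac{19}{36}\right)$-approximation algorithm for the unweighted $k$-set cover problem. In particular, it is an $\left(H_k-\frac{196}{390}\right)$-approximation algorithm.*

*Proof.* Feasibility and the running time were established in Section 4. The first four terms of (2) sum to $\frac12+\frac13+\frac14+\frac15=\frac{77}{60}$. So, by (3), the terms of (1) with $j\ge5$ sum to at most $\left(H_k-\frac{77}{60}\right)m-\frac{s}{10}$. We write $\frac1{20}=\frac1{36}+\frac1{45}$ and apply (3), (4) and Lemma 4:

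$$
\begin{aligned}
|SOL|&=\frac{s}{2}+\frac{x_2}{6}+\frac{3x_3+x_4}{36}+\frac{x_4}{45}+\sum_{j\ge5}\frac{x_j}{j(j+1)}\\
&\le\frac s2+\frac{2m-s}{6}+\frac{12m-8s}{36}+\frac{4m-3s}{45}+\left(H_k-\frac{77}{60}\right)m-\frac{s}{10}\\
&=\left(H_k-\frac{19}{36}\right)m-\frac{s}{18}.
\end{aligned}
$$

Since $s\ge0$ and $\frac{19}{36}>\frac{196}{390}$, the theorem follows. $\square$

## 6 Concluding remarks

As in [9], the gain over $H_k-\frac12$ comes from trading a chosen 4-set for reference sets that it meets, which is the usual exchange in set packing [7]. Corollary 1 makes this trade easy to justify: a single lean partition retains enough of the reference 3-sets, and any two of them that are completed by the same chosen 4-set can be used together.

We do not claim that $H_k-\frac{19}{36}$ is the exact ratio of Algorithm A. It would be interesting to determine that ratio, and to see whether lean partitions also shorten the analysis of the larger neighborhoods used in [4].
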